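# A Sharp Budget Threshold for Seeding the Worst-Off in Undirected Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to spread information fairly is to keep seeding whoever is currently least likely to hear it. Fish et al. introduced this rule under the name Myopic. They showed that it can be exponentially far from optimal on a directed graph, yet found it very effective in experiments.

We prove guarantees for Myopic on every undirected network in the independent cascade model. Call the largest probability that an individual is missed the *gap*. With $\ell\ge 2k-1$ seeds, Myopic leaves a gap at most $e(\ell+1)/(\ell+2-2k)$ times the smallest gap achievable with $k$ seeds, even if those seeds may be drawn by lottery. In particular, $4k$ seeds give a factor of $2e$. The threshold is exact: for every $k\ge2$, the ratio is unbounded with $2k-2$ seeds. We also show that $\ell\ge k$ seeds give every individual access at least $\frac{\ell+1-k}{16(\ell+1)}\mathrm{OPT}_k^2$, where $\mathrm{OPT}_k$ is the best minimum access of a fixed set of $k$ seeds. These bounds assume exact probabilities. The bound on the gap also holds under Monte Carlo estimation, up to an additive error.

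## 1 Introduction

News of a job or a public benefit often travels by word of mouth, and it does not reach everyone equally. Influence maximization [14] chooses a few initial recipients, or *seeds*, so as to inform as many people as possible. Fish et al. [9] argued that this objective can leave poorly connected people behind. They proposed the *maximin access* problem instead: choose seeds to maximize the smallest probability of being informed.

Their results left a puzzle. The problem is hard to approximate, the objective is not submodular, and the heuristics they analyze have exponentially bad worst cases. Nevertheless, one of the simplest did very well on real networks. This heuristic, Myopic, repeatedly seeds the person with the least access. It never asks whether that person will pass the message to anyone else.

Later work made the puzzle sharper. Windham et al. [20] compared fourteen heuristics on 174 undirected networks and found that Myopic had the best average performance in their main setting. It is their benchmark for the problem, but to our knowledge it has had no guarantee.

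Is Myopic's success an accident of the networks on which it was tested, or is there a general reason why helping the worst-off person is a good use of a seed?

### 1.1 Our Work

We show that there is a general reason, provided that ties are mutual. We measure a seed set by its *gap*, the largest probability that any individual is missed. On every undirected network, Myopic with $(2+\varepsilon)k$ seeds leaves a gap within a factor $O(1+1/\varepsilon)$ of the best possible with $k$ seeds. The factor does not depend on the size of the network, its degrees or its transmission probabilities. Since Myopic does not use $k$, one run satisfies the guarantee for all $k$ at once.

The difficulty is that seeds act jointly. A person can be almost certain to hear from some seed while being unlikely to hear from any particular one, so arguments based on pairwise distances do not suffice. We instead track the probability that a chosen seed is cut off from *all* the other seeds. Each later seed removes a fraction of this probability, and a correlation inequality shows that these fractions sum to at most one over the earlier seeds.

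The key observation is that, for a seed that was worst-off when chosen, the single most damaging later seed can be disregarded. It therefore takes about two units of damage to make one of Myopic's choices redundant. About half of its choices escape this fate, and they certify that no $k$ seeds can do much better.

**Limitations.** Our guarantees concern undirected networks, and those for the gap require extra seeds. Section 4 shows that the extra seeds are necessary for Myopic. A variant of an example in [9] shows that directed networks must be excluded. Let an initial seed inform a hub with probability $1/2$, and let the hub inform each of many leaves with probability $1-\varepsilon$. Myopic seeds every leaf before the hub, although seeding the hub alone leaves gap $\varepsilon$.

We do not claim that our constants are optimal. In particular, we do not know whether the factor $2ek$ at $\ell=2k-1$ can be replaced by a constant. We also do not address Myopic's observed performance on average reach.

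Our main contributions, all for undirected networks, are the following.

- We bound the gap left by Myopic with $\ell\ge2k-1$ seeds against every lottery over $k$ seeds (Theorem 3.1). The ratio is $1+O(k/\ell)$ for large $\ell/k$ (Proposition 3.8).
- We show that $2k-2$ seeds give no bounded ratio for any $k\ge2$, even with a single transmission probability (Theorem 4.1).
- We give a multiplicative guarantee for the minimum access with any $\ell\ge k$ seeds (Theorem 5.1). It is tight up to a constant for $\ell\le 2k-1$, under worst-case tie-breaking.

### 1.2 Related Work

A greedy algorithm applied to truncated objectives [16, 12] matches the optimal minimum access up to an additive $\varepsilon$, using $O(k\log(n/\varepsilon))$ seeds on $n$ vertices. Becker et al. [1] avoid the hardness results of [9] by allowing a lottery over seed sets, and they approximate the best lottery within $1-1/e$ up to an additive error. Both approaches apply to directed graphs. The first has an overhead that grows with the network, and the second does not ensure a small gap when the optimal gap is small. Our guarantee has constant overhead and is met by a fixed seed set.

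Ceccarello et al. [6] and Bhaskara et al. [3] use the fact that $-\log \Pr(u\text{ is connected to }v)$ is a metric. An approximation algorithm for $k$-center in this metric, combined with a union bound over the optimal seeds, gives minimum access about $(\mathrm{OPT}_k/k)^2$. Theorem 5.1 saves one factor of $k$ with the same budget, and both factors with $2k$ seeds.

Using the greedy choices themselves as a lower-bound certificate is Gonzalez's idea [10]. Comparing $2k$ greedy steps with $k$ optimal ones has a precedent in the theory of reduced bases [8].

Our tools come from percolation. We use the inequalities of van den Berg, Häggström and Kahn [2], and Lemma 3.3 is due to Kozma and Nitzan [15]. Section 5 also uses an inequality conjectured in [15] and proved in 2026 with AI systems [17, 5, 19]; see [4, 11, 13] for written proofs. De Azevedo and Hennebelle [7] applied that inequality to adaptive influence maximization. Our Lemma 5.2 splits seeds by a connection threshold in the same way that they do.

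## 2 Definitions

Let $G=(V,E)$ be an undirected graph on $n$ vertices, with a transmission probability $\alpha_e\in(0,1)$ on each edge. We use the standard equivalent description of the independent cascade model [14]. Each edge is *open* independently with probability $\alpha_e$, and a vertex is informed if an open path joins it to a seed. The components of the open subgraph are called *clusters*. We write $X\leftrightarrow Y$ if some cluster meets both $X$ and $Y$. We abbreviate $T\cup\{v\}$ as $T+v$ and $T\setminus\{v\}$ as $T-v$.

Fix a set $S_0$ of initial seeds, which may be empty. When the seeds $T$ are added, the *access* and the *miss probability* of $v$ are
$$p_v(T)=\Pr(v\leftrightarrow S_0\cup T),\qquad q_v(T)=1-p_v(T).$$
Note that $q_v(T)>0$ exactly when $v\notin S_0\cup T$.

**Definition 1 (Gap).** The minimum access of $T$ is $\mu(T)=\min_v p_v(T)$. Its gap is $\operatorname{gap}(T)=1-\mu(T)$.

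A seed has access 1. So once there is a seed, the gap is the largest difference in access between two people. It then bounds the access gap of [9] for every bipartition and every $\phi$-mean.

**Definition 2 (Benchmarks).** For an integer $k\ge1$, let $\mathrm{OPT}_k=\max_{|S|\le k}\mu(S)$. A *$k$-lottery* is a random set $S\subseteq V$, independent of the open edges, with $\mathbb E|S|\le k$. Let $\delta_k$ be the minimum of $\max_v \mathbb E\,q_v(S)$ over all $k$-lotteries.

A fixed set is a lottery, so $\delta_k\le 1-\mathrm{OPT}_k$.

**Algorithm 1 (Myopic with tolerance $\tau\ge0$).** Start with $T_0=\emptyset$. For $i=1,\dots,\ell$:

1. Choose $v_i\notin S_0\cup T_{i-1}$ with $q_{v_i}(T_{i-1})\ge \operatorname{gap}(T_{i-1})-\tau$.
2. Set $T_i=T_{i-1}+v_i$.

If every vertex is already a seed, we set $T_i=T_{i-1}$. We take $\tau=0$ unless stated otherwise. When $S_0=\emptyset$, all vertices tie in the first round, so the highest-degree start used in [9] is allowed.

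We use two results from percolation. For $X\subseteq V$, let $K_X$ be the set of open edges in the clusters that meet $X$.

**Fact A** ([2]; see [15, §2.2] for the form with sets). *Let $X,Y\subseteq V$ be disjoint, and condition on $X\nleftrightarrow Y$.*

1. *Two increasing functions of $K_X$ have nonnegative covariance.*
2. *An increasing function of $K_X$ and an increasing function of $K_Y$ have nonpositive covariance.*

**Fact B** (Kozma–Nitzan inequality). *For every vertex $v$ and nonempty $A,B\subseteq V$,*
$$\Pr(v\leftrightarrow B)\ge \Pr(v\leftrightarrow A)\,\min_{a\in A}\Pr(a\leftrightarrow B).$$

Fact B is inequality (3) of [13], applied to the indicator that a cluster meets $B$. We need it only in Section 5.

## 3 The Gap Left by Myopic

This section proves our main result.

**Theorem 3.1.** *On every undirected network, for every $k\ge1$ and $\ell\ge 2k-1$, Myopic with tolerance $\tau$ satisfies*
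$$\operatorname{gap}(T_\ell)\le \frac{e\,(\ell+1)}{\ell+2-2k}\,\delta_k+2\tau .$$

### 3.1 Isolation

We begin with two properties of miss probabilities. The first says that help is mutual. The second says that a new seed removes a smaller fraction of a person's miss probability when more seeds are already present.

**Lemma 3.2.** *Let $u,w\in V$ and $H\subseteq H'\subseteq V$.*

1. $q_u(H)-q_u(H+w)=q_w(H)-q_w(H+u)$.
2. *If $u\notin S_0\cup H'$, then* $\dfrac{q_u(H'+w)}{q_u(H')}\ge\dfrac{q_u(H+w)}{q_u(H)}$.

*Proof.* Both sides of (1) equal the probability that $u$ and $w$ lie in one cluster and that this cluster avoids $S_0\cup H$.

For (2), condition on $u\nleftrightarrow S_0\cup H$. The events $u\nleftrightarrow w$ and $u\nleftrightarrow H'$ are both decreasing in $K_{\{u\}}$. By Fact A(1), conditioning on the second cannot lower the probability of the first. ∎

**Definition 3 (Isolation).** Let $T$ be disjoint from $S_0$, and let $t\in T$. We write $I_t(T)$ for the event $t\nleftrightarrow S_0\cup(T-t)$. Its probability $q_t(T-t)$ is the *isolation* of $t$ in $T$.

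The next lemma says that a single vertex cannot be useful to many isolated seeds. It is a special case of [15, Lemma 2], and we include the short proof.

**Lemma 3.3.** *For every $T$ disjoint from $S_0$ and every $u\in V$,*
$$\sum_{t\in T}\Pr\big(u\leftrightarrow t\mid I_t(T)\big)\le1.$$

*Proof.* Let $I=\bigcap_{t\in T}I_t(T)$. Fix $t$ and put $Y=S_0\cup(T-t)$. Let $J$ be the event that no vertex of $T-t$ is connected to another vertex of $Y$. Then $I=I_t(T)\cap J$.

The event $J$ is decreasing in $K_Y$, and the event $u\leftrightarrow t$ is increasing in $K_{\{t\}}$. By Fact A(2),
$$\Pr(u\leftrightarrow t\mid I_t(T))\le\Pr(u\leftrightarrow t\mid I).$$
On $I$, the events $u\leftrightarrow t$ for different $t$ are disjoint, so the right-hand sides sum to at most 1. ∎

It follows that a large set of well-isolated vertices is an obstacle to every lottery. Write $x_+=\max(x,0)$.

**Lemma 3.4.** *Let $T$ be disjoint from $S_0$, and let $b_t$ be the isolation of $t$ in $T$. Then*
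$$\sum_{t\in T}\Big(1-\frac{\delta_k}{b_t}\Big)_+\le k.$$

*Proof.* For a fixed set $S$, put $y_t(S)=\Pr(t\leftrightarrow S\mid I_t(T))$. A union bound over $S$ and Lemma 3.3 give $\sum_t y_t(S)\le|S|$.

If $I_t(T)$ occurs and $t\nleftrightarrow S$, then $t\nleftrightarrow S_0\cup S$. Hence $b_t(1-y_t(S))\le q_t(S)$. Now let $S$ be an optimal $k$-lottery. Taking expectations gives $\mathbb E\,y_t(S)\ge(1-\delta_k/b_t)_+$ and $\sum_t\mathbb E\,y_t(S)\le k$. ∎

### 3.2 Myopic keeps many of its seeds isolated

A seed is well isolated at the moment Myopic chooses it. We must bound the damage done by later choices. The following inequality accounts for the constants $2$ and $e$ in the theorem.

**Lemma 3.5.** *If $1\ge x_1\ge\dots\ge x_m\ge0$ have sum $\sigma$, then*
$$\prod_{j=2}^m(1-x_j)\ge\frac{2-\sigma}{e}.$$

*Proof.* We may assume $\sigma<2$. Consider the simplex of all nonincreasing nonnegative vectors with sum $\sigma$. On it, $x_j\le\sigma/2<1$ for $j\ge2$, and the logarithm of the product is concave. So the minimum is attained at a vertex of the simplex. At a vertex, the first $r$ coordinates equal $\sigma/r$ for some $r$, and the rest vanish.

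If $r=1$, the product is $1$. If $r\ge2$, Bernoulli's inequality gives
$$\Big(1-\frac\sigma r\Big)^{r-1}=\Big(1-\frac1r\Big)^{r-1}\Big(1+\frac{1-\sigma}{r-1}\Big)^{r-1}\ge\frac{2-\sigma}{e}. \qquad ∎$$

Fix a run of Myopic and put $g=\operatorname{gap}(T_\ell)$. Theorem 3.1 is trivial if $g\le2\tau$, so assume $g>2\tau$. Let $N=\ell+1$. For the analysis, extend the run by a vertex $v_N$ with $q_{v_N}(T_\ell)=g$, and set $T_N=T_\ell+v_N$.

For $1\le i<j\le N$, define
$$x_{ij}=\Pr\big(v_j\leftrightarrow v_i\mid I_{v_i}(T_{j-1})\big)=1-\frac{q_{v_i}(T_j-v_i)}{q_{v_i}(T_{j-1}-v_i)}.$$
This is the fraction of the isolation of $v_i$ that is lost in round $j$. Let $\sigma_i=\sum_{j>i}x_{ij}$. Lemma 3.3 gives $\sum_{i<j}x_{ij}\le1$ for each $j\ge2$. Therefore
$$\sum_{i=1}^N\sigma_i\le N-1. \tag{1}$$

Inequality (1) holds for any sequence of distinct new seeds. The next lemma is where Myopic's rule matters.

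**Lemma 3.6.** *The isolation $b_i$ of $v_i$ in $T_N$ satisfies $b_i\ge(g-2\tau)(2-\sigma_i)/e$.*

*Proof.* For $i=N$ we have $b_N=g$ and $\sigma_N=0$, so the claim holds. Let $i<N$, and choose $h>i$ to maximize $x_{ih}$. The final isolation does not depend on the order in which the later seeds are added, so we add $v_h$ first.

By Lemma 3.2(1),
$$q_{v_i}(T_{i-1}+v_h)=q_{v_h}(T_i)+\big[q_{v_i}(T_{i-1})-q_{v_h}(T_{i-1})\big].$$
The bracket is at least $-\tau$, because Myopic chose $v_i$ in round $i$. Since $T_i\subseteq T_{h-1}\subseteq T_\ell$, the choice of $v_h$ gives
$$q_{v_h}(T_i)\ge q_{v_h}(T_{h-1})\ge\operatorname{gap}(T_{h-1})-\tau\ge g-\tau.$$
Hence $q_{v_i}(T_{i-1}+v_h)\ge g-2\tau$.

Now add the vertices $v_j$ with $j>i$ and $j\ne h$, in increasing order of $j$. Just before $v_j$ is added, the current set contains $T_{j-1}-v_i$ and does not contain $v_i$. By Lemma 3.2(2), adding $v_j$ multiplies the miss probability of $v_i$ by at least $1-x_{ij}$. Thus
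$$b_i\ge(g-2\tau)\prod_{j>i,\ j\neq h}(1-x_{ij}).$$
The product omits the largest $x_{ij}$, so Lemma 3.5 applies. ∎

*Proof of Theorem 3.1.* Put
$$a_i=1-\frac{\sigma_i}{2}\le1,\qquad \rho=\frac{e\,\delta_k}{2(g-2\tau)}.$$
We claim that $(1-\delta_k/b_i)_+\ge a_i-\rho$ for every $i$. This is clear if $a_i\le\rho$. Otherwise $a_i>0$, and Lemma 3.6 gives
$$1-\frac{\delta_k}{b_i}\ge1-\frac{\rho}{a_i}=\frac{a_i-\rho}{a_i}\ge a_i-\rho.$$
Applying Lemma 3.4 to $T_N$ and then using (1), we obtain
$$k\ge\sum_{i=1}^N(a_i-\rho)\ge\frac{N+1}{2}-N\rho.$$
So $\rho\ge(N+1-2k)/(2N)$, which is positive because $N\ge2k$. Rearranging gives $g-2\tau\le eN\delta_k/(N+1-2k)$, as required. ∎

The proof compares miss probabilities only at the chosen vertices. It therefore also covers a situation raised in [9], in which only a set $U$ of people needs the information. If Myopic chooses within $U$, and the maxima defining the gap and $\delta_k$ are taken over $U$, the same bound holds. The lottery may still place its seeds anywhere.

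### 3.3 Estimated probabilities and larger budgets

In practice, Myopic works with probabilities estimated from simulations.

**Corollary 3.7.** *Let $\ell\ge 2k-1$ and $\tau,\beta\in(0,1)$. Suppose that each round runs $R\ge2\tau^{-2}\ln(2n\ell/\beta)$ fresh cascades and picks a non-seed that was missed most often. Then the bound of Theorem 3.1 holds with probability at least $1-\beta$.*

*Proof.* Condition on the earlier rounds. By Hoeffding's inequality, a given estimate errs by more than $\tau/2$ with probability at most $2e^{-R\tau^2/2}\le\beta/(n\ell)$. If none of the at most $n\ell$ estimates errs by that much, the run has tolerance $\tau$. ∎

This implementation needs only a record of who was missed. It needs no other knowledge of the edges or their probabilities.

With more seeds, the ratio approaches one.

**Proposition 3.8.** *On every undirected network, for $\ell\ge4k$, Myopic satisfies*
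$$\operatorname{gap}(T_\ell)\le\Big(1+\frac{2ek}{\ell+1-4k}\Big)\delta_k.$$

*Proof.* Assume $g=\operatorname{gap}(T_\ell)>0$, and extend the run to $N=\ell+1$ rounds as before. Fix a set $S$ and a round $j$.

If $v_j\nleftrightarrow S_0\cup T_{j-1}$, then the cluster of $v_j$ either avoids $S_0\cup S$ or contains some $s\in S$. In the second case, $s$ is missed under $T_{j-1}$ and informed under $T_j$. Hence
$$g\le q_{v_j}(T_{j-1})\le q_{v_j}(S)+\sum_{s\in S}\big(q_s(T_{j-1})-q_s(T_j)\big).$$
Sum over $4k<j\le N$ and average over an optimal lottery. This gives
$$(N-4k)(g-\delta_k)\le k\operatorname{gap}(T_{4k}).$$
By Theorem 3.1, $\operatorname{gap}(T_{4k})\le2e\delta_k$. ∎

## 4 Doubling the Budget Is Necessary

Theorem 3.1 gives a ratio independent of the network as soon as $\ell=2k-1$. With one seed fewer, no such ratio exists. This holds even against fixed seed sets, and in the original setting of [9].

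**Theorem 4.1.** *For every $k\ge2$ and $K>0$, there is a connected simple undirected graph with a single transmission probability $\alpha$ and no initial seeds on which Myopic, started at a vertex of highest degree, satisfies*
$$\operatorname{gap}(T_{2k-2})>K\,(1-\mathrm{OPT}_k).$$

*Proof.* We first build a small graph whose edges have different probabilities. Let $m=k-1$ and fix $0<\varepsilon<\min\{1/K,\,1/(2m)\}$. Put
$$d_i=\varepsilon^{6^i},\qquad D_i=\prod_{1\le j<i}d_j,$$
so that $D_i\ge d_i^{1/5}$. Set $c_1=c_{m+1}=1$. Going down from $i=m$, define
$$\eta_i=c_{i+1}d_i\quad(1\le i\le m),\qquad c_i=D_i+\eta_i/2\quad(2\le i\le m).$$
Then $D_i\le c_i\le1$ for all $i$. Finally, let $\zeta>0$ be sufficiently small in terms of these numbers.

The graph is a path $s_1,v_1,s_2,v_2,\dots,s_m,v_m$, together with a vertex $z$ adjacent to every $v_i$. Its edges are **closed** with the following probabilities.

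| Edge | Probability of being closed |
|---|---|
| $v_iz$ | $d_i$ |
| $v_{i-1}s_i$, for $i\ge2$ | $c_i$ |
| $s_iv_i$ | $f_i=\zeta/\eta_i$ |

*A good seed set.* Let $S=\{s_1,\dots,s_m,z\}$, which has size $k$. All neighbors of $v_i$ lie in $S$, so $q_{v_i}(S)=f_i\eta_i=\zeta$. Thus $\operatorname{gap}(S)=\zeta$.

Every vertex of $S$ is needed for a gap this small. All edges at $s_i$ are closed with probability
$$c_if_i\ge\zeta D_i/d_i\ge\zeta/\varepsilon.$$
All edges at $z$ are closed with probability $D_{m+1}$, which is at least $\zeta/\varepsilon$ for small $\zeta$. So a seed set that omits any vertex of $S$ has gap greater than $K\zeta$.

It now suffices to show that Myopic, started at $v_1$, next chooses $v_2,\dots,v_m$. Its remaining $m$ seeds then cannot cover the $m+1$ vertices of $S$.

*Myopic's choices.* Let $2\le i\le m$, and suppose the seeds are $v_1,\dots,v_{i-1}$. All miss probabilities in this step refer to these seeds. Put $X=\{z\}\cup\{s_j,v_j:j>i\}$.

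The vertex $v_i$ can be informed through $s_i$ or through $X$, and the two routes use disjoint edges. The first fails with probability $L=c_i+f_i-c_if_i$. Let $R$ be the probability that the second fails. It fails if all edges from $v_i$ to $X$ are closed, which has probability $\eta_i$. It also fails if all edges from $X$ to the seeds are closed, which has probability $D_i$. Since $D_i<1/2$,
$$R\ge\eta_i+D_i(1-\eta_i)>c_i.$$
We compare $q_{v_i}=LR$ with the miss probability of every other non-seed.

- We have $q_{s_i}=c_i\big(f_i+(1-f_i)R\big)$. Hence $q_{v_i}-q_{s_i}=f_i(R-c_i)>0$.
- For $j<i$ and small $\zeta$, we have $q_{s_j}\le f_j<c_i^2\le q_{v_i}$.
- Let $\kappa$ be the probability that the open edges inside $X$ fail to connect $X$. For $u\in X$ we have $q_u\le D_i\big(\eta_i+(1-\eta_i)L\big)+\kappa$. Hence
$$q_{v_i}-q_u\ge\eta_i(L-D_i)-\kappa\ge\eta_i^2/2-\kappa.$$

It remains to check that $\kappa<\eta_i^2/2$. If $i=m$, then $X=\{z\}$ and $\kappa=0$. If $i<m$, the edges $s_jv_j$ and $v_jz$ with $j>i$ span $X$, so $\kappa\le m\,d_{i+1}+\sum_jf_j$. On the other hand, $\eta_i\ge D_{i+1}^2\ge d_{i+1}^{2/5}$. Since $d_{i+1}^{1/5}\le\varepsilon<1/(2m)$, we get
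$$\eta_i^2/2\ge d_{i+1}^{4/5}/2>m\,d_{i+1}.$$
Thus $\kappa<\eta_i^2/2$ for small $\zeta$, and $v_i$ is the unique worst-off vertex.

*A single transmission probability.* Our conclusions are finitely many strict inequalities between miss probabilities, so they survive small changes to the edge probabilities. By taking $\alpha$ small, we may assume that each edge $e$ is closed with probability $(1-\alpha)^{r_e}$ for a positive integer $r_e$.

Replace $v_1$ by a clique of size $2Q$, and every other vertex by a clique of size $Q$. Replace each edge $e$ by a matching of size $r_e$ between the corresponding cliques, keeping all the matchings vertex-disjoint. Give every edge probability $\alpha$.

As $Q\to\infty$, the probability that every clique is connected by its own open edges tends to one. So miss probabilities converge, uniformly over seed sets, to those of the corresponding vertices and seeds in the small graph.

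For large $Q$, all vertices of highest degree lie in the clique of $v_1$. Myopic then seeds the cliques of $v_2,\dots,v_m$, and must leave some clique of $S$ unseeded. Its gap exceeds $K$ times the gap obtained by placing one seed in each clique of $S$. ∎

## 5 Networks with Low Access

When transmission is weak, even the best $k$ seeds may leave a gap close to one, and Theorem 3.1 says nothing. In that case we want a multiplicative guarantee on access itself.

Such a guarantee must be measured against fixed seed sets. On a large graph with no edges, a lottery gives everyone positive access, while a small fixed set does not.

**Theorem 5.1.** *On every undirected network, for $\ell\ge k\ge1$, Myopic satisfies*
$$\mu(T_\ell)\ge\frac{\ell+1-k}{16(\ell+1)}\,\mathrm{OPT}_k^2.$$

We first show that $k$ seeds cannot serve $k+1$ people who rarely reach one another.

**Lemma 5.2.** *Let $W$ be a set of $k+1$ vertices with $p_v(W-v)\le\eta$ for every $v\in W$. Then $\mathrm{OPT}_k\le\sqrt{8\eta}$.*

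*Proof.* Fix $S$ with $|S|\le k$, and let $\theta\in(0,1]$. For $v\in W$, put
$$B_v=S_0\cup(W-v),\qquad A_v=\{s\in S:\Pr(s\leftrightarrow B_v)\ge\theta\}.$$
Fact B with $A=A_v\cup B_v$ and $B=B_v$ gives $\Pr(v\leftrightarrow A_v\cup B_v)\le\eta/\theta$.

Let $y_{vs}$ be the probability that the cluster of $s$ meets $W$ exactly in $v$. If $v$ is connected to $S_0\cup S$ but not to $A_v\cup B_v$, this event occurs for some $s\in S\setminus A_v$. Hence
$$p_v(S)\le\frac\eta\theta+\sum_{s\in S\setminus A_v}y_{vs}. \tag{2}$$

Call $s\in S$ *private to $v$* if $v$ is the only vertex of $W$ with $s\notin A_v$. Call $s$ *shared* if there are at least two such vertices. If $s$ is shared, say $s\notin A_u\cup A_w$ with $u\ne w$, then
$$\sum_{v\in W}y_{vs}\le\Pr(s\leftrightarrow W)\le\Pr(s\leftrightarrow B_u)+\Pr(s\leftrightarrow B_w)<2\theta.$$

Let $W'$ consist of the vertices of $W$ that have no private seed. Since $|W|>|S|$, the size of $W'$ exceeds the number of shared seeds. For $v\in W'$, only shared seeds appear in the sum in (2). Averaging (2) over $W'$ gives $\mu(S)\le\eta/\theta+2\theta$.

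If $0<\eta\le2$, take $\theta=\sqrt{\eta/2}$. If $\eta=0$, let $\theta\to0$. If $\eta>2$, the claim is trivial. ∎

*Proof of Theorem 5.1.* Let $p=\mu(T_\ell)$. We may assume $p<1$, and we extend the run to $N=\ell+1$ rounds as before.

In a given outcome, call $v_i$ *redundant* if it is connected to $S_0\cup T_{i-1}$. Call it *accompanied* if it is connected to $S_0\cup(T_N-v_i)$. Each $v_i$ is redundant with probability $\mu(T_{i-1})\le p$.

Consider a cluster that contains $r\ge1$ chosen vertices. If it meets $S_0$, all $r$ are redundant. Otherwise $r-1$ are redundant, and none is accompanied unless $r\ge2$. So the number of accompanied vertices is at most twice the number of redundant ones. Taking expectations,
$$\sum_{i=1}^Np_{v_i}(T_N-v_i)\le2Np.$$
The $k+1$ smallest terms are therefore each at most $\eta=2Np/(N-k)$. The corresponding vertices satisfy the hypothesis of Lemma 5.2, which gives $\mathrm{OPT}_k^2\le16Np/(N-k)$. ∎

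For budgets up to the threshold of Section 3, this bound has the right order.

**Proposition 5.3.** *For $k\le\ell\le2k-1$, there is a forest with edge-dependent probabilities and $\mathrm{OPT}_k>0$ on which Myopic, with unfavorable tie-breaking, satisfies*
$$\mu(T_\ell)\le\frac{16(\ell+1-k)}{\ell+1}\,\mathrm{OPT}_k^2.$$

*Proof.* Let $S_0=\emptyset$, $j=\ell+1-k$ and $t\in(0,1)$. Split $k$ into $j$ integer parts, each at least $\lfloor k/j\rfloor\ge k/(2j)$. For a part of size $r$, build a tree with a center and $r$ legs of length two. Inner edges transmit with probability $t/r$, and outer edges with probability $t$.

Seeding the $k$ middle vertices gives each tip access $t$, and each center access $1-(1-t/r)^r\ge t/2$. So $\mathrm{OPT}_k\ge t/2$.

The center of an unseeded tree has access zero, so Myopic may begin with the $j$ centers. Its other $k-1$ seeds leave some leg unseeded. The tip of that leg has access
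$$t^2/r\le 8j\,\mathrm{OPT}_k^2/k.$$
The claim follows since $k\ge(\ell+1)/2$. ∎

Finally, the two guarantees combine into one that covers every level of access.

**Corollary 5.4.** *On every undirected network and for every $k\ge 1$, Myopic satisfies*
$$\mu(T_{4k})\ge\max\Big\{1-2e(1-\mathrm{OPT}_k),\ \tfrac3{64}\mathrm{OPT}_k^2\Big\}\ge\mathrm{OPT}_k^{19}.$$

*Proof.* The first inequality follows from Theorems 3.1 and 5.1. For the second, write $x=\mathrm{OPT}_k$. If $x\le5/6$, then $x^{17}<3/64$. On $[5/6,1]$, the convex function $x^{19}$ is at most the linear function $1-2e(1-x)$, because this holds at both endpoints. ∎
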